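# The Exact Price of High-Rank Preheating for LoRA Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-Rank Preheating (HRP) initializes a rank-$r$ adapter from a short run of a rank-$k$ adapter. Its original guarantee contains a fixed fraction of the energy of the target, and sketching theory gives a relative error with an unspecified constant. We determine the exact worst-case ratio between the expected loss of HRP and the best rank-$r$ loss when $r$ and $k$ grow proportionally. Nothing is assumed about the spectrum of the target. For wide layers the ratio is $1/(1-\sqrt{r/k})$, and no initialization computed from one $k$-row sketch does better. We also prove an explicit bound at finite sizes and obtain the sharp oracle constant for Gaussian PCA.

## 1 Introduction

Low-Rank Adaptation (LoRA) [1] fine-tunes a weight matrix through a product of two thin factors. When one factor is frozen, as in Asymmetric LoRA [2], its initial direction limits what training can reach. Chen et al. [3] proposed HRP to choose this direction. For a target $M\in\mathbb R^{b\times a}$ and preheating rank $k$, their main result (Theorem 6) is

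$$\mathbb E\mathcal L_\infty\le\sum_{i=r+1}^{k}\sigma_i(M)^2+\frac{b-k}{2b}\|M\|_F^2 .$$

(It is printed with $a$ in place of the sketched dimension $b$.) The right side can be arbitrarily larger than the optimum $\mathcal L^*=\frac12\sum_{i>r}\sigma_i(M)^2$.

In this model HRP is PCA of a random sketch. Projection-cost preservation [4] therefore already gives a ratio $1+O(\sqrt{r/k})$ with high probability when $k/r$ is large. The question left is the true ratio at a given $k/r$, and whether another rule can beat it. Our contributions are as follows.

1. We prove that if $r/k\to\gamma\in(0,1)$ and $k/b\to\kappa\in[0,1)$, then
$$\sup_M\frac{\mathbb E\mathcal L_\infty}{\mathcal L^*}\longrightarrow\frac1{1-\gamma\kappa-\sqrt{\gamma(1-\kappa)(1-\gamma\kappa)}} .$$
2. We show that this is the minimax ratio over all one-sketch initializations when $b\ge k+r+2$.
3. We give an explicit relative-error bound at finite sizes.

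## 2 Related Work

**LoRA initialization.** PiSSA [5] uses singular vectors of the pretrained weights. LoRA-GA [6] and LoRA-One [7] use a full gradient. HRP sees only a sketch of the gradient, and we measure the cost of that restriction.

**Sketched low-rank approximation.** The closest bound valid for all matrices is that of Cohen et al. [4], which gives the order of the error. Yang et al. [8] find exact limits for sketched PCA with finitely many spikes. Epperly and Webber [9] prove sharp minimax bounds for sketched least squares, the randomized SVD [10] and the generalized Nyström method. Their low-rank approximations retain the whole sketch, whereas HRP must select $r$ directions before seeing $M$ again.

**Reconstruction error of PCA.** The oracle inequalities of Reiß and Wahl [11] and Milbradt and Wahl [12] require eigenvalue conditions. The precise expansions in [13, 14] require a spectral gap. Ledoit and Péché [15] and Green and Romanov [16] compute eigenvector overlaps for a given limiting spectrum. We maximize over all spectra, including those whose tail is invisible in the limiting distribution.

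**Random matrix tools.** Lemma 1 applies Gordon's theorem [17]. Lemma 3 is a form of the known subordination for free compressions [18, 19], proved here for unbounded spectra. Lemma 4 interpolates along Boolean convolution powers [20]. We also use Krein's spectral shift function. The hard instance is a spike below the Baik–Ben Arous–Péché threshold [21]. The main new step is to prove that no spectrum is asymptotically harder.

## 3 Theory: What One Sketch Can Reveal

### 3.1 Framework

We use the model of [3]: gradient flow on $\frac12\|\frac\alpha rBA^\top-M\|_F^2$ with one factor frozen. Throughout, $r<k<b$ and $\operatorname{rank}M>r$.

HRP freezes a uniformly random $\hat B_0\in\mathbb R^{b\times k}$ with orthonormal columns and trains $\hat A$ from zero. At any positive time the product is a positive multiple of $\Pi M$, where $\Pi=\hat B_0\hat B_0^\top$ [3, Lemma 1]. The top $r$ right singular vectors of this product form $A_0$. Training $B$ from zero with $A_0$ frozen then gives

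$$\mathcal L_\infty=\tfrac12\|M(I-A_0A_0^\top)\|_F^2 .$$

The *proportional regime* is $k\to\infty$, $r/k\to\gamma\in(0,1)$ and $k/b\to\kappa\in[0,1)$, with $a>r$ arbitrary. Put

$$\delta=\sqrt{\frac{\gamma(1-\kappa)}{1-\gamma\kappa}},\qquad \lambda_*=(1-\gamma\kappa)(1-\delta),\qquad C(\gamma,\kappa)=\frac1{\lambda_*}.$$

### 3.2 One weak direction defeats every rule

A *one-sketch rule* draws $\Omega\in\mathbb R^{k\times b}$ from any distribution not depending on $M$, and computes $A_0\in\mathbb R^{a\times r}$ from $(\Omega,\Omega M)$. Its loss is $\min_B\frac12\|BA_0^\top-M\|_F^2$.

**Theorem 1.** *In the proportional regime, fix $\lambda\in(\lambda_*,1)$. If the nonzero squared singular values of $M$ are $1$, repeated $r$ times, and $\lambda$, then HRP has $\mathbb E\mathcal L_\infty/\mathcal L^*\to1/\lambda$. If $b\ge k+r+2$, every one-sketch rule has worst-case expected ratio at least $C(\gamma,\kappa)-o(1)$.*

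Appendix A.2 contains the proof. The sketch cannot locate the weak direction, so the rule discards a strong one.

### 3.3 Relative error holds at finite sizes

**Theorem 2.** *If $\Delta=\sqrt k-\sqrt{r+1}>4$, then for every target HRP satisfies*

$$\mathbb E\mathcal L_\infty\le\frac b{b-r}\cdot\frac{k-r}{\Delta^2}\Big(1+\frac{15}{\Delta-4}\Big)\mathcal L^* .$$

Appendix A.3 contains the proof. For $1\ll r\ll k$ the factor is $1+(2+o(1))\sqrt{r/k}$. This excess is twice that of Theorem 1, and the next section closes the gap in the proportional regime.

## 4 Method: The Exact Ratio of High-Rank Preheating

**Theorem 3 (main theorem).** *In the proportional regime, HRP satisfies*

$$\lim\ \sup_{M:\ \operatorname{rank}M>r}\frac{\mathbb E\mathcal L_\infty}{\mathcal L^*}=C(\gamma,\kappa).$$

*In particular, HRP is asymptotically minimax among one-sketch rules when $b\ge k+r+2$.*

Appendix A.4 contains the proof. The supremum is taken before the limit, so gaps and condition numbers may vary arbitrarily with the dimensions.

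For wide layers, $C(\gamma,0)=1/(1-\sqrt\gamma)$. The preheating rank needed for a ratio $1+\epsilon$ is therefore asymptotically $(1+1/\epsilon)^2r$. For example, $k=4r$ gives ratio $2$. The same constant governs PCA.

**Corollary 4.** *Let $\hat P$ project onto the top $r$ eigenvectors of $\sum_{i\le k}X_iX_i^\top$, where the $X_i\sim N(0,\Sigma)$ are independent. As $k\to\infty$ and $r/k\to\gamma\in(0,1)$,*

$$\sup_\Sigma\frac{\mathbb E\operatorname{tr}\Sigma(I-\hat P)}{\sum_{i>r}\lambda_i(\Sigma)}\longrightarrow\frac1{1-\sqrt\gamma},$$

*where the supremum is over all dimensions and all $\Sigma$ of rank above $r$.*

## 5 Conclusion

The worst case for HRP is a single weak direction at the detection threshold. For wide layers, no other use of one sketch improves on HRP there. The sharp constant is asymptotic, and at fixed sizes we prove only Theorem 2. Like the theorem they improve, our results concern matrix factorization with one frozen factor.

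## References

[1] Hu et al. LoRA: Low-rank adaptation of large language models. 2021.
[2] Zhu et al. Asymmetry in low-rank adapters of foundation models. 2024.
[3] Chen, Wang, Fu, Shen, Jing, Tian, Tao. HRP: High-rank preheating for superior LoRA initialization. arXiv:2502.07739.
[4] Cohen, Elder, Musco, Musco, Persu. Dimensionality reduction for k-means clustering and low rank approximation. arXiv:1410.6801.
[5] Meng, Wang, Zhang. PiSSA. 2024.
[6] Wang, Yu, Li. LoRA-GA. 2024.
[7] Zhang, Liu, Chen. LoRA-One. 2025.
[8] Yang, Liu, Dobriban, Woodruff. How to reduce dimension with PCA and random projections? arXiv:2005.00511.
[9] Epperly, Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
[10] Halko, Martinsson, Tropp. Finding structure with randomness. 2011.
[11] Reiß, Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. arXiv:1609.03779.
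[12] Milbradt, Wahl. High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787.
[13] El Hanchi, Erdogdu, Maddison. A geometric analysis of PCA. arXiv:2510.20978.
[14] Dinh, Le, Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
[15] Ledoit, Péché. Eigenvectors of some large sample covariance matrix ensembles. 2011.
[16] Green, Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.
[17] Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. 1988.
[18] Nica, Speicher. On the multiplication of free N-tuples of noncommutative random variables. 1996.
[19] Biane. Processes with free increments. 1998.
[20] Speicher, Woroudi. Boolean convolution. 1997.
[21] Baik, Ben Arous, Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. 2005.
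[22] Davidson, Szarek. Local operator theory, random matrices and Banach spaces. 2001.
[23] Wachter. The limiting empirical measure of multiple discriminant ratios. 1980.
[24] Eaton. Group Invariance Applications in Statistics. 1989.

## A Proofs of Theorems

### A.1 Notations and Lemmas

Let $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_b)$ contain the eigenvalues of $MM^\top$. Put $W=\frac bk\Pi$ and $S=\Lambda^{1/2}W\Lambda^{1/2}$, with eigenvalues $\ell_1\ge\ell_2\ge\cdots$ and orthonormal eigenvectors $v_j$. Define

$$R=\sum_{j>r}v_j^\top\Lambda v_j,\qquad T=\sum_{j>r}\ell_j,\qquad R^*=\sum_{j>r}\lambda_j,\qquad\theta_*=\lambda_*(1-\delta).$$

By rotation invariance, $R/R^*$ has the law of $\mathcal L_\infty/\mathcal L^*$. We realize $\Pi=G^\top(GG^\top)^{-1}G$, where $G$ is $k\times b$ standard Gaussian with columns $g_i$. Principal submatrices are written $W_J$, and $[n]=\{1,\dots,n\}$. "W.h.p." means with probability tending to one. The Stieltjes transform of a measure is $m_\alpha(z)=\int(s-z)^{-1}d\alpha(s)$.

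We use the inversion and continuity theorems for Stieltjes transforms, together with these standard facts.

- **(F1)** [17] A uniform subspace of codimension $k$ meets a closed subset of the sphere of Gaussian width $w<k/\sqrt{k+1}$ with probability at most $3.5\exp(-(k/\sqrt{k+1}-w)^2/18)$.
- **(F2)** [22, 10] The least singular value $s$ of an $n\times k$ Gaussian matrix, $2\le n\le k$, satisfies $\Pr(s\le\sqrt k-\sqrt n-u)\le e^{-u^2/2}$ and $\Pr(s\le u)\le(e\sqrt k\,u/(k-n+1))^{k-n+1}$. For fixed $D$, $\|GD\|\le2\sqrt k\|D\|+\|D\|_F$ with probability at least $1-e^{-k/2}$.
- **(F3)** [23] In the proportional regime, the spectral distribution of $W_{[r]}$ converges to a law whose support starts at $\theta_*$. For $\kappa=0$ it is the Marchenko–Pastur law.
- **(F4)** [24] If $p\le k$ and $p+k\le b$, a $k\times p$ block $Y$ of a Haar orthogonal matrix has density proportional to $\det(I-Y^\top Y)^{(b-k-p-1)/2}$ on $\{Y^\top Y\prec I\}$.

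By (F2), for some $c_0=c_0(\kappa)$ and any deterministic $n$, w.h.p.

$$\|S_{\{n+1,\dots,b\}}\|\le c_0\Big(\lambda_{n+1}+\frac1k\sum_{i>n}\lambda_i\Big).\tag{1}$$

**Lemma 1.** *Let $k\to\infty$ and $k/b\to\kappa$, and fix $\zeta\in(0,1)$. Let $B$ be diagonal on $J\subset[b]$ with $0\le B_i<\zeta$. If*

$$\limsup\Big[\zeta+(1-\kappa\zeta)\frac1k\sum_{i\in J}\frac\zeta{\zeta-B_i}\Big]<1,$$

*then $W_J\succ B$ w.h.p.*

*Proof.* Write $\kappa'=k/b$. Suppose that $y\ne0$ is supported on $J$ and $\|\Pi y\|^2\le\kappa'y^\top By$. Then $u=y-\Pi y$ is a nonzero vector of $\ker\Pi$, and we scale it to unit length. Minimizing $(y_i-u_i)^2-\kappa'B_iy_i^2$ over each $y_i$ gives

$$\sum_{i\notin J}u_i^2-\sum_{i\in J}\frac{\kappa'B_i}{1-\kappa'B_i}u_i^2\le0.$$

Multiply by $1/(\kappa'\zeta)-1$ and add $\|u\|^2=1$. The result is $\sum u_i^2/\alpha_i\le1$, where

$$\alpha_i=\kappa'\zeta+\mathbf 1_{i\in J}(1-\kappa'\zeta)\frac\zeta{\zeta-B_i}.$$

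By Cauchy–Schwarz, this ellipsoid has squared Gaussian width at most $\sum\alpha_i$. By hypothesis $\limsup\frac1k\sum\alpha_i<1$, so (F1) applies. ∎

For $|J|/k\to\gamma$, $\zeta=1-\delta$ and $B=\theta_*I$, the expression in Lemma 1 tends to $1$, because $\gamma(1-\kappa\zeta)=\delta(1-\lambda_*)$. Taking $B$ slightly smaller gives

$$\lambda_{\min}(W_J)\ge\theta_*-o_P(1).\tag{2}$$

**Lemma 2.** *If $\Delta>4$, there is a random variable $\Theta$ such that $\operatorname{tr}\Lambda(I-P)\le\Theta\operatorname{tr}S(I-P)$ for all rank-$r$ orthogonal projections $P$, and*

$$\|(\Theta-k/\Delta^2)_+\|_{L^2}\le\frac k{\Delta^2}\cdot\frac{\sqrt{24}\,e}{\Delta-4}.$$

*In the proportional regime, $\Theta\le1/\theta_*+o_P(1)$.*

*Proof.* Draw a uniform $(r+1)$-dimensional subspace $\mathcal F$, independent of $W$. Choose, without reference to $W$, an $(r+1)$-dimensional space containing $\Lambda^{1/2}\mathcal F$. Let $1/Z$ be the least eigenvalue of $W$ compressed to that space.

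Fix $W$ and $P$. The line $\mathcal F\cap\ker P$ is uniform in $\ker P$. With an independent length and sign, it yields $v\sim N(0,I-P)$ satisfying $v^\top\Lambda v\le Z\,v^\top Sv$. Since $\mathbb E(v^\top Sv)^2\le3(\operatorname{tr}S(I-P))^2$, Cauchy–Schwarz proves the first claim with

$$\Theta=\inf_{u\ge0}\Big[u+\sqrt{3\,\mathbb E_{\mathcal F}(Z-u)_+^2}\Big].$$

We have $W=\mathbb E[G^\top G/k\mid\Pi]$, and $(1/\lambda_{\min}-u)_+^2$ is convex. Jensen's inequality gives $\mathbb E(Z-u)_+^2\le\mathbb E(k/s^2-u)_+^2$, with $s$ as in (F2) for $n=r+1$.

By (F2), $\Pr(s\le\Delta e^{-y})$ is at most $e^{-\Delta^2y^2/8}$ for $0\le y\le3/2$. Since $k-r\ge\Delta\sqrt k\ge\Delta^2$, it is at most $e^{-\Delta^2(y-1)}$ for $y\ge3/2$. Both bounds are at most $e^{2-\Delta y}$. Hence

$$\mathbb E(\Delta^2/s^2-1)_+^2\le e^2\int_1^\infty2(x-1)x^{-\Delta/2}dx\le\frac{8e^2}{(\Delta-4)^2},$$

which proves the second claim.

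In the proportional regime this estimate makes $Z^2$ uniformly integrable. By (2), $\mathbb E(Z-1/\theta_*)_+^2\to0$, which proves the last claim. ∎

**Lemma 3.** *Let $k\to\infty$ and $k/b\to\kappa<1$. Suppose that $\sum_{i>r_0}\lambda_i=O(k)$ for some $r_0$ with $\limsup r_0/k<1$, and that $\frac1k\sum_i\frac{\lambda_i}{\lambda_i-\omega}\to q(\omega)$ for $\omega<0$.*

*(a) For $z<0$ there is a unique $\omega=\omega(z)<0$ with*

$$q(\omega)+\frac z\omega\big(1-\kappa q(\omega)\big)=1.\tag{3}$$

*Moreover $[S(S-z)^{-1}]_{ii}=\lambda_i/(\lambda_i-\omega_i)$ for negative random variables $\omega_i$ satisfying*
$$\max_i\mathbb E\big(|\omega_i-\omega|+|\omega_i^{-1}-\omega^{-1}|\big)\to0.$$

*(b) In probability, $\frac1k\sum_{j\le k}\delta_{\ell_j}\to\mu$ weakly on $[0,\infty]$, and $\frac1k\sum_{j\le b}(v_j^\top\Lambda v_j-\frac kb\ell_j)\delta_{\ell_j}\to\nu$ vaguely on $[0,\infty)$. The limits are positive measures, and off $[0,\infty)$,*

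$$Q(z):=\int\frac{s\,d\mu}{s-z}=q(\omega(z)),\qquad h(z):=\frac{\omega(z)}z-1=\frac{(1-\kappa)Q}{1-Q}=h(-\infty)+m_\nu(z).\tag{4}$$

*(c) On $(0,\infty)$, $\nu$ has no atoms and vanishes on every $\mu$-null open interval.*

*Proof.* (a) Put $c_i=\lambda_i-zk/b$ and $\mathcal A=\frac1k\sum c_ig_ig_i^\top$. Let $\mathcal A_i$ omit the $i$-th term, and set $y_i=k/(g_i^\top\mathcal A_i^{-1}g_i)$. The Woodbury and Sherman–Morrison formulas give the diagonal formula with $\omega_i=zk/b-y_i$. The identity $\operatorname{tr}\mathcal A^{-1}\mathcal A=k$ becomes

$$\frac1k\sum_i\frac{c_i}{\lambda_i-\omega_i}=1.\tag{5}$$

Since $\mathcal A_i\succeq\frac{|z|}b\sum_{j\ne i}g_jg_j^\top$, (F2) bounds every fixed moment of $\|\mathcal A_i^{-1}\|$ and of $1/y_i$ for large $k$. Let $g'$ be the component of $g_i$ orthogonal to the other $g_j$ with $j\le r_0$, and let $u=g'/\|g'\|$. Cauchy–Schwarz gives

$$y_i\le\|g'\|^{-2}\sum_{j>r_0,\,j\ne i}c_j(u^\top g_j)^2.$$

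As $\sum_{j>r_0}c_j=O(k)$, the moments of $y_i$ are bounded too.

The variance formula for Gaussian quadratic forms and rank-one interlacing give $1/y_i-\frac1k\operatorname{tr}\mathcal A^{-1}\to0$ in $L^2$, uniformly in $i$. Put $\hat\omega=zk/b-k/\operatorname{tr}\mathcal A^{-1}$. Replacing $\omega_i$ by $\hat\omega$ changes the $i$-th term of (5) by a relative amount at most $|\hat\omega/\omega_i-1|$. Since $\frac1k\sum c_i/(\lambda_i+1)=O(1)$, the total change is $o_P(1)$.

The increasing functions $\frac1k\sum c_i/(\lambda_i-\omega)$ converge to the left side of (3). That limit is analytic, is at least $1$ at $\omega=z$, and tends to $q(-\infty)<1$ at $-\infty$. It is therefore strictly increasing and takes the value $1$ once. Thus $\hat\omega\to\omega(z)$, and the moment bounds finish (a).

(b) Positivity follows from $\Lambda\succeq\frac kbS$. By (a),
$$\tfrac1k\operatorname{tr}S(S-z)^{-1}\to q(\omega),\qquad \tfrac1k\operatorname{tr}\Lambda(S-z)^{-1}\to\tfrac\omega zq(\omega).$$
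Equation (3) says that $(\omega/z-\kappa)q=\omega/z-1$. The continuity theorem gives the convergence and (4) for $z<0$. The function $\omega=z(1+h)$ preserves the upper half-plane, so (4) continues analytically.

(c) An atom at $x>0$ would make $h$ unbounded and send $\omega(x+iy)$ to infinity nontangentially as $y\downarrow0$. Then $Q\to q(-\infty)<1$, so $h$ is bounded by (4), a contradiction. On a $\mu$-null interval, $h$ is real and meromorphic, so $\nu$ could only have atoms there. ∎

The next lemma is the central inequality.

**Lemma 4.** *Fix $k<b$, $\kappa=k/b$ and $\lambda_1>\dots>\lambda_b=0$. Let $\mu,\nu$ correspond through (3) and (4) to $q(\omega)=\frac1k\sum\frac{\lambda_i}{\lambda_i-\omega}$. For almost every $\gamma\in(0,1)$ there is $x>0$ with $\mu(x,\infty)=\gamma$ and*

$$\kappa\int_0^xs\,d\mu+\nu[0,x]\le C(\gamma,\kappa)\,\frac1k\sum_{i>\lfloor\gamma k\rfloor}\lambda_i .$$

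*Proof.* The measures exist and are compactly supported, by Lemma 3 applied to repeated copies of the spectrum. Here $h=m_\nu$. Put $w_0=1/(1-\kappa)$ and $f=1/(1-Q)=1+w_0h$. Then

$$\omega-\kappa z=(1-\kappa)zf,\qquad-m_\mu=\frac1{zf}=\frac1b\sum_i\frac1{\omega-\lambda_i}.\tag{6}$$

At an atom $s$ of $\mu$, (6) forces $\omega\to\kappa s=\lambda_i$ for some $i$. Dividing $\kappa(z-s)=\omega-\lambda_i-(1-\kappa)zf$ by $zf$ then gives $\kappa\mu\{s\}=1/b-(1-\kappa)\le0$. So $\mu$ has no atoms. Since $\omega$ is algebraic, for almost every $\gamma$ it continues analytically from above through the quantile $x$, with $\eta:=\operatorname{Im}\omega(x)>0$. Fix such a $\gamma$.

Write $[F]=\frac1\pi\operatorname{Im}\int F\,dz$, along a path in the upper half-plane from $-1$ that arrives vertically at $x$. For compactly supported measures on $[0,\infty)$ with bounded densities near $x$, partial fractions give

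$$[m_\alpha]=\alpha[0,x],\qquad[m_\alpha m_{\alpha'}]=\langle\alpha,\alpha'\rangle+\langle\alpha',\alpha\rangle,\qquad\langle\alpha,\alpha'\rangle:=\iint_{s<x<s'}\frac{d\alpha(s)\,d\alpha'(s')}{s'-s}.$$

Define

$$h_w=\frac h{1+wh},\qquad\Phi(w)=[h_w],\qquad E=\Phi(0)=\nu[0,x],$$
$$\bar T=w_0\Phi(w_0)=\int_0^xs\,d\mu,\qquad D=[\log f]=\int_0^{w_0}\Phi(w)\,dw.$$

**Step 1: a lower bound on the optimum.** Give each $\lambda_i$ mass $\rho_i=1/k$. Split one atom so that the largest atoms, called the head, have total mass $\gamma$. Let $\tau$ be the sum of $\rho_i\lambda_i$ outside the head, so that $\tau\le\frac1k\sum_{i>\lfloor\gamma k\rfloor}\lambda_i$. We claim that

$$\tau\ge\kappa\bar T+(1-\kappa)D.\tag{7}$$

Let $t=1/\kappa-1$, $\vartheta=\arg f(x)$ and $\varphi_i=\arg(\omega(x)-\lambda_i)$. From (6),

$$\sum_i\frac{\rho_i\,d\omega}{\omega-\lambda_i}=-m_\mu\,dz+t\,d\log(zf),$$
$$(1-q(\omega))\,d\omega=\kappa(1-Q)\,dz+(1-\kappa)(dz+z\,d\log f).$$

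Integrate along the path and take imaginary parts, integrating the last term by parts. With $\psi_i=\varphi_i-\pi$ on the head and $\psi_i=\varphi_i$ elsewhere, we obtain

$$\sum\rho_i\psi_i=t\vartheta,\qquad\pi\big(\tau-\kappa\bar T-(1-\kappa)D\big)=\eta+\sum\rho_i\lambda_i\psi_i-t\kappa x\vartheta .$$

Substitute $\lambda_i=\operatorname{Re}\omega(x)-\eta\cot\psi_i$ and $\kappa x=\operatorname{Re}\omega(x)-\eta\cot\vartheta$, and use $\sum\rho_i=1+t$. Then (7) becomes

$$\sum\rho_i(1-\psi_i\cot\psi_i)\ge t(1-\vartheta\cot\vartheta).\tag{8}$$

At $z=x$, (6) reads $\sum\rho_ie^{-\mathrm i\psi_i}\sin\psi_i=te^{-\mathrm i\vartheta}\sin\vartheta$. Hence the weights $p_i=\rho_i\sin^2\psi_i/(t\sin^2\vartheta)$ sum to one. On $(-\pi,\pi)$ define

$$X(\psi)=\frac{\psi-\sin\psi\cos\psi}{\sin^2\psi},\qquad Y(\psi)=\frac{X'(\psi)}2=\frac{1-\psi\cot\psi}{\sin^2\psi}.$$

The preceding identities also give $\sum p_iX(\psi_i)=X(\vartheta)$. The expansion

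$$Y(\psi)=\Big(\sum_{n\ge1}\frac2{n^2\pi^2-\psi^2}\Big)\prod_{n\ge1}\Big(1-\frac{\psi^2}{n^2\pi^2}\Big)^{-2}$$

shows that $Y$ is positive and log-convex. Thus $dY/dX=Y'/(2Y)$ increases, and $Y$ is a convex function of $X$. Jensen's inequality gives $\sum p_iY(\psi_i)\ge Y(\vartheta)$, which is (8).

**Step 2: the range $1\le w\le w_0$.** Put $\kappa_w=1-1/w$ and

$$q_w=\frac{wq}{w_0-(w_0-w)q}.$$

This rational function preserves the upper half-plane and vanishes at infinity. Since $\kappa q(0)<1$, it has no pole on $(-\infty,0]$, and $\kappa_wq_w(0)<1$. It therefore has the form $\sum\rho_j'\lambda_j'/(\lambda_j'-\omega)$ with $\rho_j',\lambda_j'>0$ and $\kappa_w\sum\rho_j'<1$. So $(q_w,\kappa_w)$ arises from a sequence of matrices as in Lemma 3.

Equation (3) depends only on $(1-\kappa)q/(1-\kappa q)$, which is the same for $(q_w,\kappa_w)$. This sequence therefore has the same $\omega$, $h$ and $\nu$. Its eigenvalue law $\mu_w$ satisfies

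$$m_{s\mu_w}=wh_w,\qquad m_{\mu_w}=-\frac1{z(1+wh)}.$$

Its density is positive near $x$. Let $\gamma_w=\mu_w(x,\infty)$. Differentiating $1-\gamma_w=[m_{\mu_w}]$ gives

$$w\gamma_w'=[m_{s\mu_w}m_{\mu_w}]=\iint_{s<x<s'}\frac{s'+s}{s'-s}\,d\mu_w\,d\mu_w\ge\gamma_w(1-\gamma_w).$$

For $\delta_w=\delta(\gamma_w,\kappa_w)$, it follows that $\frac{\delta_w^2}{1-\delta_w^2}=\frac{\gamma_w}{w(1-\gamma_w)}$ is nondecreasing. Hence $\delta_w\le\delta_{w_0}=\delta$.

Apply Lemma 2 to this matrix sequence with rank ratio $\gamma_w$. In the limit,

$$w\Phi(w)\ge\frac{(1-\delta_w)^2}{1+(w-1)\delta_w^2}\big((w-1)\Phi(w)+E\big).$$

This rearranges to $\Phi(w)\ge E\big(1+\frac{w\delta_w}{1-\delta_w}\big)^{-2}$. With $\beta=\delta/(1-\delta)$, we conclude that

$$\Phi(w)\ge\frac E{(1+w\beta)^2}\quad(1\le w\le w_0),\qquad\Phi(1)\ge(1-\delta_1)^2E,\qquad\gamma_1=\delta_1^2.\tag{9}$$

**Step 3: the range $0\le w\le1$.** Put $g=1+h=\omega/z$ and $\nu_1=s\mu_1$, so that $m_{\nu_1}=h_1=1-1/g$. Let $I_1=\langle\nu,\nu_1\rangle$ and $I_2=\langle\nu_1,\nu\rangle$. The identity $h-h_1=hh_1$ gives

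$$I_1+I_2=E-\Phi(1).$$

An atom of $\nu_1$ at a positive point would force $\omega\to0$, and then $z\to0$ by (3). So both measures are absolutely continuous on $(0,\infty)$, and there $\nu=d(s)\mu_1$ with $d(s)=|\omega(s)|^2/s$.

As a function of $\omega$, $g=\kappa+(1-\kappa)/(1-q(\omega))$ preserves the upper half-plane. For points $s<s'$ of positive density, the Schwarz–Pick lemma gives

$$ss'\,\Big|\frac{\omega(s)}s-\frac{\omega(s')}{s'}\Big|^2\le|\omega(s)-\omega(s')|^2.$$

Expanding yields $d(s)\le d(s')$, and hence $\frac{s'd(s)-s\,d(s')}{s'-s}\le d(s)$. An atom of $\nu$ at zero contributes $\gamma_1\nu\{0\}$ to $I_1$ and nothing to $I_2$. Therefore $I_1-I_2\le\gamma_1E$. Adding the two relations and using (9) gives $I_1\le\delta_1E\le\delta E$.

Since $0<\arg g<\pi$ on the upper half-plane, $\log g$ is the Stieltjes transform of a compactly supported density $\xi$ on $[0,\infty)$ with $0\le\xi\le1$. Split $\xi$ at $x$ to factor $g=g_-g_+$. Then $g_-=1+m_\alpha$ and $1/g_+=1-m_{\alpha'}$ for positive measures $\alpha$ on $[0,x]$ and $\alpha'$ on $[x,\infty)$. They have the following properties.

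- The mass of $\alpha$ is $\int_0^x\xi=[\log g]=\int_0^1\Phi$.
- On $[0,x)$, inversion of $g_-=g/g_+$ gives $\alpha=\nu/g_+$.
- On $(x,\infty)$, inversion of $1/g_+=g_-/g$ gives $\alpha'=g_-\nu_1\le\nu_1$.
- The measure $\alpha'$ has no atom at $x$, because $m_{\alpha'}<1$ to the left of $x$.

It follows that

$$\int_0^1\Phi\ge\int_{[0,x)}(1-m_{\alpha'})\,d\nu\ge E-I_1\ge\frac E{1+\beta}.\tag{10}$$

**Step 4: combining the bounds.** Put $K=1+w_0\beta$. By (9) and (10), $(1-\kappa)D\ge E/K$ and $\kappa\bar T\ge(w_0-1)E/K^2$. The ratio $(u+E)/(u+E/K)$ decreases in $u$, so (7) gives

$$\frac{\kappa\bar T+E}\tau\le\frac{w_0-1+K^2}{w_0-1+K}=\frac{w_0/\theta_*}{w_0/(1-\delta)}=C(\gamma,\kappa).\qquad∎$$

### A.2 Proof for Theorem 1

Let $u$ be the $(r+1)$-th coordinate of $v_{r+1}$. Then $R=1-(1-\lambda)u^2$ and $R^*=\lambda$. For $0<x<\theta_*$, apply Lemma 1 on $[r+1]$ with $\zeta=1-\delta$ and $B=\operatorname{diag}(x,\dots,x,x/\lambda_*)$. W.h.p.,

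$$\ell_{r+1}\ge x\big(1+(\lambda/\lambda_*-1)u^2\big).$$

Interlacing and (F3) give $\ell_{r+1}\le\theta_*+o_P(1)$. Letting $x\uparrow\theta_*$ shows that $u\to0$ in probability, so $\mathbb ER\to1$.

For the second claim, take the random target $M=U\Sigma^{1/2}[I_{r+1}\ 0]$. Here $U$ is uniform with $r+1$ orthonormal columns, and $\Sigma=I-(1-\lambda)vv^\top$ for an independent uniform unit vector $v$. Condition on $\Omega$. We may assume that it has $k$ orthonormal rows, since this only adds information.

By (F4) and the determinant lemma, the posterior density of $v$ given $Y=\Omega U\Sigma^{1/2}$ is proportional to

$$\big(1-(1-\lambda)v^\top(I-Y^\top Y)^{-1}v\big)^{(b-k-r-2)/2}$$

where the base is positive, and is zero elsewhere. Since $b\ge k+r+2$, this is a nonincreasing function of the quadratic form.

Work in an eigenbasis of $Y^\top Y$. Sign symmetry makes $\mathbb E[vv^\top\mid Y]$ diagonal. Pairing $v$ with the vector obtained by swapping two coordinates shows that a larger eigenvalue has a no larger diagonal entry. The top $r$ eigenvectors of $Y^\top Y$ are therefore top eigenvectors of $\mathbb E[\Sigma\mid Y]$, and they minimize the posterior loss.

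The Bayes risk thus equals the risk of HRP computed above. Letting $\lambda\downarrow\lambda_*$ finishes the proof. ∎

### A.3 Proof for Theorem 2

Let $\Pi_0$ project onto the intersection of $\operatorname{range}\Pi$ with the span of the last $b-r$ coordinates. This is a uniform $(k-r)$-dimensional subspace of that span.

The quantity $T$ is $b/k$ times the sum of the $k-r$ least eigenvalues of $\Lambda$ compressed to $\operatorname{range}\Pi$. Hence $T\le\frac bk\operatorname{tr}\Pi_0\Lambda$. For $i>r$, $(\Pi_0)_{ii}\sim\operatorname{Beta}(\frac{k-r}2,\frac{b-k}2)$, so

$$\mathbb ET\le\frac{b(k-r)}{k(b-r)}R^*,\qquad\|T\|_{L^2}\le\sqrt{1+\tfrac2{k-r}}\;\frac{b(k-r)}{k(b-r)}R^*.$$

Lemma 2 gives

$$R\le\frac k{\Delta^2}T+\Big(\Theta-\frac k{\Delta^2}\Big)_+T.\tag{11}$$

Take expectations and apply Cauchy–Schwarz. Since $k-r>16$ and $\sqrt{27}\,e<15$, the theorem follows. ∎

### A.4 Proof for Theorem 3

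Theorem 1 gives the lower bound. For the upper bound, take any sequence of targets and write $C=C(\gamma,\kappa)$. By (11), $R/R^*$ is at most an $L^2$-bounded variable plus one tending to zero in $L^1$. It is therefore uniformly integrable.

It suffices to show that every subsequence has a further subsequence along which $R/R^*\le C+o_P(1)$. We may assume that $R^*/(k\lambda_{r+1})$ is either bounded away from zero or tends to zero.

#### Case 1: the ratio is bounded away from zero

Scale so that $R^*=k$. Pass to a subsequence along which $\lambda_{r+1}\to\lambda_0<\infty$ and Lemma 3 applies.

For $v>0$ we have $q(-v)\ge(\gamma\lambda_0+1)/(\lambda_0+v)$, so $q(0^-)>\gamma$. As $z\uparrow0$, (3) shows that either $Q\to1$ or $\omega\to0$. In both cases $\mu\{0\}=1-Q(0^-)<1-\gamma$. The lower $(1-\gamma)$-quantile $x_-$ of $\mu$ is therefore positive.

By (1), $\ell_{r+1}$ is bounded w.h.p. So $x_-$ is finite, and $T/k\to\bar T$, the integral of the quantile function of $\mu$ over $(0,1-\gamma)$. Also $\ell_{r+1}\le x_++o_P(1)$ for a finite $x_+\ge x_-$ with $\mu(x_-,x_+)=0$. Lemma 3(c) gives $\nu[x_-,x_+]=0$. Hence

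$$R/R^*\le\kappa\bar T+\nu[0,x_-)+o_P(1).$$

At each size, change the eigenvalues by $o(k)$ in total so that they are distinct and the last is zero. This is possible because $\lambda_b\le k/(b-r)$. Apply Lemma 4 with an admissible rank ratio in $[r/k,(r+1)/k)$. Its right side tends to $C$.

The functions $q$ of these finite spectra converge to the limiting $q$. By (3) and (4), their deterministic measures converge to $\mu$ and $\nu$, and the lower limit of their quantiles is at least $x_-$. Lower semicontinuity gives $\kappa\bar T+\nu[0,x_-)\le C$, as required.

#### Case 2: the ratio tends to zero

Scale so that $\lambda_{r+1}=1$ and $R^*=o(k)$. Along a subsequence,

$$\frac1k\sum_{i\le r}\delta_{\lambda_i}\to\sigma\ \text{ on }[1,\infty],\qquad\frac1{R^*}\sum_{i>r}\lambda_i\delta_{\lambda_i}\to\chi\ \text{ on }[0,1].$$

Lemma 3 applies with $q(\omega)=\int\frac\lambda{\lambda-\omega}d\sigma$, whether or not the tail is deleted. By (2), $\mu=(1-\gamma)\delta_0+\mu_+$, where the support of $\mu_+$ starts at some $\ell_*\in[\theta_*,\infty]$.

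For $\theta>0$, let $T_\theta$ be the sum of all but the top $r$ eigenvalues of $S-\theta\Lambda$. The variational principle gives

$$\theta R\le T-T_\theta.\tag{12}$$

We bound $T$ from above and $T_\theta$ from below.

**Step 1: scalar estimates.** Define

$$y_0(q)=\frac{1-q}{1-\kappa q},\qquad c(q)=1+\frac{(1-\kappa)q}{(1-q)(1-\kappa q)},\qquad q_*=\frac\gamma{1-\lambda_*}=\frac\delta{1-\kappa+\kappa\delta}.$$

Substitution gives $c(q_*)=C$ and $(q_*/\gamma-1)(C-1)=1$.

On $[0,\ell_*)$, the function $Q$ is analytic and nondecreasing, with $Q(0)=\gamma$. It never equals $1$, by Lemma 3(c). Thus $\omega(x)=x/y_0(Q(x))$ is analytic there, with $\omega'>1$.

Wherever $0<\omega(x)<1$, we have $Q=q(\omega)$ and

$$0<\frac{d\log x}{d\log\omega}=1-(c(q)-1)\frac{\omega q'}q .$$

Cauchy–Schwarz gives $\omega q'=\int\frac{\lambda^2}{(\lambda-\omega)^2}d\sigma-q\ge q^2/\gamma-q$. Hence $(q/\gamma-1)(c(q)-1)<1$. Both factors increase in $q$, so

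$$\gamma\le Q(x)\le q_*\quad\text{whenever }0\le x<\ell_*\text{ and }\omega(x)<1.\tag{13}$$

For $\lambda\in(0,1]$, put $x(\lambda)=\sup\{x<\ell_*:\omega(x)<\lambda\}$ and $p(\lambda)=x(\lambda)/\lambda$. Setting $p(0)=y_0(\gamma)$ makes $p$ continuous on $[0,1]$.

Finally, let

$$H(y,\theta,q)=(y+\theta)\Big[1+\big(1-\kappa(y+\theta)\big)\frac qy\Big].$$

At $(y_0(q),0,q)$ we have $H=1$, $H_y=1-\kappa q$ and $H_\theta=(1-\kappa q)c(q)$. Fix $C'>C$. By compactness, we can fix $\theta\in(0,\theta_*/4)$ such that

$$y_0(q)-C'\theta>0\quad\text{and}\quad H\big(y_0(q)-C'\theta,\theta,q\big)<1\qquad\text{for all }q\in[\gamma,q_*].\tag{14}$$

**Step 2: the upper bound on $T$.** For $x>0$, let $\xi(x)$ be the number of eigenvalues of $S$ above $x$, minus the corresponding number for $S_{[r]}$. Interlacing gives $\xi\ge0$, and $T\le\int_0^{\ell_{r+1}}\xi$. For $z<0$,

$$m_\xi(z)=\log\det(I-S/z)-\log\det(I-S_{[r]}/z).$$

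Multiply the tail of $\Lambda$ by $u\in[0,1]$. The $u$-derivative of the log determinant is $\sum_{i>r}\lambda_i/(u\lambda_i-\omega_i)$, with $\omega_i$ taken for the rescaled spectrum. Lemma 3(a) holds along every sequence of values of $u$ with the same $\omega$, so it holds uniformly in $u$. Integrating gives, in probability,

$$\frac{m_\xi(z)}{R^*}\to\int F_\lambda(z)\,d\chi(\lambda),\qquad F_\lambda=\frac1\lambda\log\Big(1-\frac\lambda\omega\Big),\quad F_0=-\frac1\omega .$$

Each $F_\lambda$ is the Stieltjes transform of a positive measure. For $\lambda>0$ this measure has a bounded density, equal to $\lambda^{-1}\mathbf 1\{\omega(x)<\lambda\}$ on $(0,\ell_*)$. For $\lambda=0$ it has an atom $1/\omega'(0)=p(0)$ at zero. It has no other mass in $[0,\ell_*]$, because $F_0$ is real analytic on $(0,\ell_*)$ and bounded as $x\uparrow\ell_*$. In both cases the mass of $[0,\ell_*]$ is $p(\lambda)$.

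By (1), $\ell_{r+1}$ is bounded w.h.p., and Lemma 3(b) gives $\ell_{r+1}\le\ell_*+o_P(1)$. The continuity theorem now yields

$$T/R^*\le\int p\,d\chi+o_P(1).\tag{15}$$

**Step 3: the larger tail eigenvalues.** Fix $\lambda\in(0,1]$ and $0<x<x(\lambda)$. Put $\omega=\omega(x)$ and $y=y_0(Q(x))-C'\theta$. Apply Lemma 1 with

$$J=\{i:\lambda_i\ge\lambda\},\qquad B_i=\theta+\omega y/\lambda_i,\qquad\zeta=y+\theta.$$

The set $J$ contains only $o(k)$ tail indices. The expression in Lemma 1 therefore tends to $H(y,\theta,Q(x))$, which is below $1$ by (13) and (14). Thus $(S-\theta\Lambda)_J\succeq\omega yI$ w.h.p. By interlacing, the $j$-th eigenvalue of $S-\theta\Lambda$ is at least $x-C'\theta\lambda$ whenever $\lambda_j\ge\lambda$.

Fix $\epsilon\in(0,1)$ and let $n=\#\{i:\lambda_i>\epsilon\}$, so that $n-r\le R^*/\epsilon$. Apply the preceding estimate on arbitrarily fine finite grids of $[\epsilon,1]$. The eigenvalues of $S-\theta\Lambda$ with indices $r<j\le n$ then sum to at least

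$$\sum_{r<j\le n}\lambda_j\big(p(\lambda_j)-C'\theta\big)-o_P(R^*).\tag{16}$$

**Step 4: the remaining eigenvalues.** Let $P'$ be the top-$n$ eigenprojection of $S-\theta\Lambda$, and put $T'=\operatorname{tr}(S-\theta\Lambda)(I-P')$. By (2), we may work on the event $W_{[n]}\succeq2\theta I$.

Let $N$ be the Schur complement of the leading $n\times n$ block of $S-\theta\Lambda$, padded with zeros. Then $S-\theta\Lambda\succeq N$. By (1), w.h.p. $N\preceq2c_0\epsilon F$, where $F$ projects onto the coordinates above $n$.

Since $\lambda_i\ge1$ for $i\le r$, Lemma 2 at rank $n$ gives w.h.p.

$$\operatorname{tr}P'F\le n-r+\operatorname{tr}\Lambda(I-P')\le n-r+2T'/\theta_*.$$

Combining this with $T'\ge\operatorname{tr}N-\operatorname{tr}P'N$ gives

$$(1+4c_0\epsilon/\theta_*)\,T'\ge\operatorname{tr}N-2c_0\epsilon(n-r).\tag{17}$$

For $i>n$, write $N_{ii}=\lambda_is_i$, where $s_i$ is the Schur complement of $W_{[n]}-\theta I$ in $W_{[n]\cup\{i\}}-\theta I$. The $s_i$ are identically distributed. Let $0<y'<y=p(0)-C'\theta$. Lemma 1 with $B=\operatorname{diag}(\theta,\dots,\theta,\theta+y')$ and $\zeta=y+\theta$, together with (14), gives $s_i>y'$ w.h.p.

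On our event, $s_i\ge-\theta-W_{ii}$, and $\mathbb EW_{ii}^2\le3$. The expectation of $(y-s_i)_+$ on this event therefore tends to zero, and

$$\operatorname{tr}N\ge\big(p(0)-C'\theta\big)\sum_{i>n}\lambda_i-o_P(R^*).\tag{18}$$

**Step 5: combining the bounds.** We have

$$\limsup\frac{\epsilon(n-r)}{R^*}\le\int_{[\epsilon,1]}\frac\epsilon\lambda\,d\chi,$$

and the right side tends to zero as $\epsilon\downarrow0$ by dominated convergence. Combine (16)–(18), use the continuity of $p$, and let $\epsilon\downarrow0$. This gives

$$T_\theta/R^*\ge\int p\,d\chi-C'\theta-o_P(1).$$

With (12) and (15), we obtain $R/R^*\le C'+o_P(1)$. Since $C'>C$ was arbitrary, Theorem 3 follows. ∎

### A.5 Proof for Corollary 4

Fix $r$, $k$ and a $p\times p$ covariance $\Sigma$, and pad its spectrum with zeros to length $b$. As $b\to\infty$, $GG^\top/b\to I$. The leading $p\times p$ block of $S$ thus converges in law to the sample covariance, written in an eigenbasis of $\Sigma$.

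The $r$-th and $(r+1)$-th eigenvalues of the sample covariance differ almost surely. By bounded convergence, $\mathbb ER$ tends to the PCA risk.

For any sequence of covariances, we can therefore choose $b\ge k^2$ so large that the two expected ratios differ by at most $1/k$. Theorem 3 with $\kappa=0$ gives the upper bound, and the spectra of Theorem 1 give the lower bound. ∎
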